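\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large\bf On the exact minimax risk for functional Mahalanobis distances
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Mahalanobis distance between two Gaussian processes with a common covariance operator determines how well they can be told apart. It involves infinitely many principal components, while a sample of $n$ curves exhibits fewer than $n$. We find its asymptotic minimax estimation risk, including the constant, when the eigenfunctions are unknown, the eigenvalues $\lambda_j$ are regularly varying, and the smoothness is below the threshold for root-$n$ estimation. The same theorem covers the regularized distances used in functional data analysis. In the variable $\sqrt\lambda$ the sample acts as an ideal low-pass filter, and the risk is an error of best approximation by band-limited functions. The cut-off frequency is a multiple of $\lambda_n^{-1/2}\log n$ determined by a conformal map. In particular, on a ball of the reproducing kernel Hilbert space, the distance $M_\alpha$ of Berrendero, Bueno-Larraz and Cuevas has a uniformly consistent estimator if and only if $\alpha\log^2 n/\lambda_n\to\infty$. For the Brownian spectrum, $n$ curves thus reach about $n\log n$ principal components, and no more.
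\end{abstract}

\section{Introduction}

\noindent\textit{The Mahalanobis distance between two Gaussian populations}

Consider two Gaussian laws on $L^2[0,1]$ with means $m_0,m_1$ and the same injective covariance operator $\K$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its eigenvalues and $e_j$ its orthonormal eigenfunctions. Put $\delta=m_1-m_0$ and $\delta_j=\langle\delta,e_j\rangle$. The squared Mahalanobis distance between the populations is
\begin{equation}\label{eq:Delta}
\Delta^2=\sum_{j=1}^\infty\frac{\delta_j^2}{\lambda_j},
\end{equation}
the squared norm of $\delta$ in the Reproducing Kernel Hilbert Space (RKHS) of the process. With equal prior probabilities the Bayes classification error is $\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function; see Delaigle and Hall (2012) and Berrendero, Cuevas and Torrecilla (2018).

In practice the series is damped. Berrendero, Bueno-Larraz and Cuevas (2018) derived from a penalized projection onto the RKHS the metric
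\[
M_\alpha(x,y)^2=\sum_{j=1}^\infty\frac{\lambda_j}{(\lambda_j+\alpha)^2}\langle x-y,e_j\rangle^2,\qquad\alpha>0 .
\]
More generally, call a \emph{filter} any continuous $f:[0,\infty]\to[0,1]$ with $f(0)=0$ and $1-f(t)=O(1/t)$ as $t\to\infty$, and set
\begin{equation}\label{eq:filter}
\Delta^2_{f,\alpha}=\sum_{j=1}^\infty f(\lambda_j/\alpha)\,\frac{\delta_j^2}{\lambda_j},\qquad\alpha\ge0 .
\end{equation}
For $\alpha=0$ this is \eqref{eq:Delta}, since $f(\infty)=1$. The filter $t^2/(1+t)^2$ gives $M_\alpha(m_1,m_0)^2$. The filters $t/(1+t)$ and $1-e^{-t}$ give distances in the family of Ghiglietti, Ieva and Paganoni (2017).

\medskip
\noindent\textit{On the difficulty of estimating these distances}

The plug-in estimator of $M_\alpha$ is consistent for each fixed $\alpha$. However, the quantity with a direct statistical meaning is the limit $\Delta$. One would therefore like to know how small $\alpha$ can be with $n$ curves, and how accurately $\Delta$ itself can be estimated. The sample covariance has rank less than $n$, which suggests that eigenvalues much smaller than $\lambda_n$ are out of reach.

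We show that the true barrier is at $\lambda_n/\log^2n$, and we compute the risk there exactly. Suppose for instance that $\K$ has the eigenvalues of Brownian motion and unknown eigenfunctions. If $\sum_j\delta_j^2/\lambda_j^{1+s}\le R^2$ with $0<s<1/4$, the minimax mean absolute error for $\Delta^2$ is
\begin{equation}\label{eq:BM1}
(1+o(1))\ \frac{\kappa_sR^2}{\big(2(1-4s)\,n\log n\big)^{2s}},
\end{equation}
where $\kappa_s\in(0,\infty)$ is the value of an extremal problem for entire functions. On the RKHS ball $\Delta\le R$, the minimax error for $\langle\delta,(\K+\alpha)^{-1}\delta\rangle$ is
\begin{equation}\label{eq:BM2}
\tfrac12R^2\,n^{-2n\sqrt\alpha}+o(1),\qquad\text{uniformly in }\alpha>0 .
\end{equation}

\medskip
\noindent\textit{The plan of the paper}

Section \ref{sec:main} states the main theorem and relates it to earlier work. Section \ref{sec:upper} constructs the estimators, and Section \ref{sec:lower} proves that they cannot be improved. Section \ref{sec:appl} gives consequences for the choice of $\alpha$, confidence intervals and the Bayes error.

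\section{The exact minimax risk}\label{sec:main}

\subsection{The model}

We fix a sequence of eigenvalues such that, for some $b>1$ and as $j\to\infty$,
\begin{equation}\label{eq:A}
\lambda_{\lceil tj\rceil}/\lambda_j\to t^{-b}\quad(t>0),\qquad \lambda_{j+1}/\lambda_j=1+o(1/\log^2j).
\end{equation}
This holds whenever $\lambda_j=Lj^{-b}(1+O(j^{-c}))$ with $L,c>0$. Examples are Brownian motion, the Brownian bridge and the Ornstein--Uhlenbeck process ($b=2$), and fractional Brownian motion ($b=2H+1$; Bronski, 2003).

We observe $n/2$ independent curves from each population, with $n$ even. For $s\ge0$ and $R>0$, let $\calP_s(R)$ be the set of triples $(m_0,m_1,\K)$ in which $\K$ has the given eigenvalues, the orthonormal basis $(e_j)$ is arbitrary, and
\[
\sum_{j=1}^\infty\delta_j^2/\lambda_j^{1+s}\le R^2 .
\]
The case $s=0$ is a ball of the RKHS. The minimax risk is
\[
\calR_n(f,\alpha)=\inf_{\wh\theta}\ \sup_{\calP_s(R)}\ \E\,\big|\wh\theta-\Delta^2_{f,\alpha}\big|,
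\]
where the infimum is over all estimators.

\subsection{A conformal map and an extremal problem}

The answer involves two constants. The first depends only on $b$. Put
\[
N(z)=\int_0^\infty\frac{\dd t}{|1+zt^b|^2},\qquad D=\{z\in\C:N(z)>1\},\qquad\Omega=\{u\in\C:-u^2\in D\}.
\]
The function $N:\C\to(0,\infty]$ is continuous, homogeneous of degree $-1/b$, and infinite exactly on $(-\infty,0]$. Hence $\Omega\ne\C$ is a domain that contains $\R$, is star-shaped about $0$, and is symmetric about both axes. Let $F$ be the conformal map of $\Omega$ onto the strip $\{|\im w|<1\}$ with $F(0)=0$ and $F'(0)>0$. By uniqueness, $F$ is odd and maps $\R$ increasingly onto $\R$. Define
\[
\gamma_b=F'(0).
\]
For $b=2$, residues give $N(-u^2)=\pi/(4|\im u|)$. Thus $\Omega$ is itself a strip and $\gamma_2=4/\pi$.

For the second constant, let $\calB$ be the set of even entire functions $\Psi$ that are real on $\R$ and satisfy $\Psi(0)=0$ and $\sup_{w\in\C}e^{-|\im w|}|\Psi(w)|<\infty$. Such functions are bounded on $\R$ and have frequencies in $[-1,1]$. For $0\le s<1/2$ and $0\le\tau<\infty$ define
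\begin{equation}\label{eq:E}
\calE_s(f,\tau)=\inf_{\Psi\in\calB,\ y\in\R}\ \max\Big\{|y|,\ \sup_{w>0}\big|w^{2s}\big(f(w^2/\tau^2)-\Psi(w)\big)-y\big|\Big\}.
\end{equation}
When $\tau=0$ we read $f(w^2/\tau^2)=1$, so $\kappa_s:=\calE_s(f,0)$ does not depend on $f$. Letting $w\to0$ shows that $\kappa_0\ge1/2$, and $\Psi=0$ gives $\kappa_0=1/2$.

\begin{lemma}\label{lem:E}
The quantity $\calE_s(f,\tau)$ is finite, and continuous in $\tau>0$. It vanishes if and only if $f(w^2/\tau^2)$ agrees on $(0,\infty)$ with an element of $\calB$. In particular, $\kappa_s>0$.
\end{lemma}

\begin{proof}
For finiteness take $\Psi(w)=1-w^{-1}\sin w$. For continuity note that $\sup_ww^{2s}|f(w^2/\tau^2)-f(w^2/\tau'^2)|\to0$ as $\tau'\to\tau>0$. Suppose that the infimum is zero, and let $\Psi_i$ be a minimizing sequence. It is uniformly bounded for real $|w|\ge1/2$. Bernstein's inequality gives $|\Psi_i(w)|\le|w|\sup_\R|\Psi_i|$ on $\R$, so it is uniformly bounded on $\R$. By the Phragm\'en--Lindel\"of principle, $|\Psi_i(w)|\le Ce^{|\im w|}$. Montel's theorem gives a limit point in $\calB$, which equals $f(w^2/\tau^2)$ for $w>0$. The converse is immediate.
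\end{proof}

\subsection{The main result}

\begin{theorem}\label{th:main}
Assume \eqref{eq:A}, let $0\le s<1/(2b)$, and put
\[
T_n=\gamma_b\Big(\frac12-bs\Big)\frac{\log n}{\sqrt{\lambda_n}} .
\]
Let $f$ be a filter and let $\alpha_n\ge0$.
\begin{enumerate}
\item[(a)] If $T_n\sqrt{\alpha_n}\to\tau\in[0,\infty)$, then
\[
\lim_{n\to\infty}T_n^{2s}\,\calR_n(f,\alpha_n)=R^2\,\calE_s(f,\tau).
\]
In particular, the minimax risk for $\Delta^2$ is $(1+o(1))\,\kappa_sR^2\,T_n^{-2s}$.
\item[(b)] If $s=0$ and $T_n\sqrt{\alpha_n}\to\infty$, then $\calR_n(f,\alpha_n)\to0$.
\end{enumerate}
\end{theorem}

For Brownian motion $\lambda_n\sim(\pi n)^{-2}$, so $T_n\sim2(1-4s)n\log n$ and \eqref{eq:BM1} follows. For $s>1/(2b)$ the risk for $\Delta^2$ is of order $n^{-1/2}$ (Proposition \ref{prop:rootn}).

\begin{remark}\rm
The lower bound allows the statistician to know every eigenvalue. The estimators use only $b$ and $\lambda_n$ from the spectrum. An estimator that is invariant under surjective linear isometries of $L^2[0,1]$, like the plug-in version of $M_\alpha$, has the same maximal risk for every eigenbasis. For such estimators the lower bound therefore holds with $\K$ fixed, for example equal to the Brownian covariance.
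\end{remark}

\noindent\textit{Conventions for the proofs.} In Sections \ref{sec:upper} and \ref{sec:lower} we multiply all curves by $\lambda_n^{-1/2}$, and keep the symbols $\K,\lambda_j,\delta,\alpha$ for the rescaled objects. This leaves \eqref{eq:filter} unchanged. The constraint becomes $\sum_j\delta_j^2/\lambda_j^{1+s}\le r_n$, where $r_n$ is the value of $R^2\lambda_n^s$ before rescaling. Write $\gamma=\gamma_b$ and $\sigma_n=(1/2-bs)\log n$. In the setting of Theorem \ref{th:main}(a),
\begin{equation}\label{eq:scale}
R^2T_n^{-2s}=r_n(\gamma\sigma_n)^{-2s},\qquad\gamma\sigma_n\sqrt\alpha\to\tau,\qquad\sqrt n\,r_n=e^{(1+o(1))\sigma_n}.
\end{equation}
The letters $c,C$ denote positive constants. They may depend on the spectrum and on quantities declared fixed, but not on $n$ or on the point of $\calP_s(R)$. All estimates are meant for large $n$. Note that $\Delta^2\le C$.

After rescaling, $\lambda_{\lceil tn\rceil}\to t^{-b}$ locally uniformly in $t>0$. Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) give $\lambda_j\le C\max\{(n/j)^{2b},(n/j)^{(b+1)/2}\}$. With $\beta_j(z)=\lambda_j/(\lambda_j+z)$ it follows that, for $r$ bounded away from $0$,
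\begin{equation}\label{eq:potter}
\lambda_1\le Cn^{2b},\qquad\sum_{j>n/4}\lambda_j\le Cn,\qquad\frac1n\sum_j\beta_j(r)\le Cr^{-1/(2b)} .
\end{equation}
We use the classical inequalities of Bernstein, Chebyshev and Markov (Achieser, 1956), Koebe's one-quarter theorem and Carath\'eodory's kernel theorem (Pommerenke, 1992).

\subsection{Some previous results}

Berrendero, Bueno-Larraz and Cuevas (2018) prove consistency for fixed $\alpha$, and Zozoulenko, Cass and Gonon (2024) study regularized sample distances in greater generality. Galeano, Joseph and Lillo (2015) truncate the series \eqref{eq:Delta}. Truncation is a discontinuous filter and is not covered here. We are not aware of a published minimax rate for $\Delta^2$ in the functional model with unknown $\K$.

When $\K$ is known, $\Delta^2$ is a quadratic functional in a Gaussian sequence model. For $\lambda_j\asymp j^{-b}$ and $0<s<1/(2b)$ its minimax rate is $n^{-2bs/(1+2bs)}$ (Fan, 1991; see also Bickel and Ritov, 1988). Theorem \ref{th:main} gives $n^{-bs}(\log n)^{-2s}$. Ignorance of the eigenfunctions thus costs a power of $n$, although it leaves the root-$n$ threshold in place.

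The closest results with unknown covariance are finite-dimensional. Verzelen and Gassiat (2018) showed that the explained variance of a linear model cannot be estimated when the dimension is polynomially larger than $n$. Kong and Valiant (2018) showed, by polynomial approximation of the inverse covariance, that it can be estimated from fewer observations than dimensions, and proved lower bounds at fixed accuracy. The idea of passing the rank barrier in this way is theirs. Quadratic forms in a precision matrix are treated by Fan, Weng and Zhou (2019) and Hong, Li and Pan (2026). The preprint arXiv:2612.50236 uses harmonic measure to bound the extrapolation of a population ridge curve known up to a deterministic error.

Several of our tools are also known. Contour estimators built on the sample resolvent go back at least to Mestre (2008). Lemma \ref{lem:resolvent} is a simple infinite-dimensional version of the anisotropic Marchenko--Pastur law; compare Knowles and Yin (2017) and Cheng and Montanari (2024). Lower bounds obtained by duality from approximation problems appear in Donoho and Liu (1991), Lepski, Nemirovski and Spokoiny (1999), and Cai and Low (2011), whose sharp constant is also of Bernstein type. A logarithmic gain in range occurs in species estimation (Orlitsky, Suresh and Wu, 2016).

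The main new tool is Proposition \ref{prop:tv}. It is a total variation bound that is valid up to the boundary of $D$, the region which the resolvent cannot reach. This coincidence is what makes the constants match. Its proof uses polynomials in distinct indices, in the spirit of Hopkins and Steurer (2017), a norm modelled on the Drury--Arveson space (Arveson, 1998), and a $\bar\partial$ argument of Helffer--Sj\"ostrand type.

\section{An asymptotically minimax estimator}\label{sec:upper}

The Helmert transformation gives $n-2$ independent $N(0,\K)$ curves, independent of the difference $\bar\delta$ of the sample means. Take one of them, $Y_0$, and set $\wh\delta_\pm=\bar\delta\pm2Y_0/\sqrt n$. These are two independent $N(\delta,8\K/n)$ curves. In this section we write $n$ for the number $n-3$ of remaining curves, which affects none of the asymptotic relations above.

\subsection{The empirical resolvent}

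Call the remaining curves $Y_1,\dots,Y_n$, and let $\wh\K=n^{-1}\sum_iY_i\otimes Y_i$. The vectors $g_j=\lambda_j^{-1/2}(\langle Y_i,e_j\rangle)_{i\le n}$ are independent $N(0,\I_n)$. The Gram matrix of the $Y_i$ is $G=\sum_j\lambda_jg_jg_j'$. For $a\notin(-\infty,0]$ define the statistics
\[
Q=(G+na)^{-1},\qquad\wh z(a)=\frac1{\tr Q},\qquad\wh S(a)=\frac a{\wh z(a)}(\wh\K+a)^{-1}.
\]
Put also $A_n(z)=z\big(1-n^{-1}\sum_j\beta_j(z)\big)$ and $\Sigma_\eta=\{a:|a|\ge\eta,\ |\arg a|\le\pi-\eta\}$. Inner products are extended bilinearly, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The next lemma says that $\wh S(a)$ estimates $(\K+\wh z(a))^{-1}$, with an error measured by the metric $M_{|a|}$.

\begin{lemma}\label{lem:resolvent}
Fix $\eta\in(0,1)$. For $a\in\Sigma_\eta$ and $x,y\in L^2[0,1]$, writing $\wh z=\wh z(a)$:
\begin{enumerate}
\item[(a)] $|\arg\wh z|\le\pi-\eta$, $\ |\wh z|\ge c|a|$ and $|\wh z\,'(a)/\wh z|\le C/|a|$;
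\item[(b)] $\|A_n(\wh z)-a\|_2\le Cn^{-1/2}|a|^{1-1/(2b)}$;
\item[(c)] $\big\|\langle x,(\wh S(a)-(\K+\wh z)^{-1})y\rangle\big\|_2\le Cn^{-1/2}M_{|a|}(x,0)\,M_{|a|}(y,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that $|\sum\zeta_i|\ge c\sum|\zeta_i|$ when the $\zeta_i$ lie in a sector of opening at most $\pi-\eta$. Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $G$. The numbers $1/(\ell_i+na)$ have arguments between $0$ and $-\arg a$, and moduli at most $C/(n|a|)$. Since $\wh z\,'/\wh z=n\tr Q^2/\tr Q$, this proves (a).

Let $Q_j$ and $Q_{jk}$ be defined like $Q$, with the term $j$, or the terms $j\neq k$, removed from $G$. Put $q_j=g_j'Q_jg_j$ and $q_{k|j}=g_k'Q_{jk}g_k$, and let $q$ be any of these. By Weyl's inequality, $\ell_i\le nV$ for $i>n/2$, where
\[
V=4n^{-2}\sum_{j>n/4}\lambda_j|g_j|^2 .
\]
By \eqref{eq:potter}, $V$ is bounded in every $L^p$. Removing terms from $G$ only lowers its eigenvalues. Hence $|\wh z|\le C(V+|a|)$ and $|q|\ge c\chi^2/(n(V+|a|))$, where $\chi^2$ is a chi-square variable with $\lceil n/2\rceil$ degrees of freedom. Moreover $|\lambda+1/q|\ge c(\lambda+1/|q|)$ for $\lambda\ge0$. Thus, for each fixed $p$,
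\begin{equation}\label{eq:moments}
\|\wh z\|_p+\|1/q\|_p\le C|a|,\qquad\|q\|_p\le\frac C{|a|},\qquad\Big\|\frac1{\lambda+1/q}\Big\|_p\le\frac C{\lambda+|a|}.
\end{equation}
The Frobenius norms of $Q_j$ and $Q_{jk}$ are at most $C/(\sqrt n|a|)$. Also,
\[
|\tr Q_j-\tr Q|=\frac{\lambda_j|g_j'Q_j^2g_j|}{|1+\lambda_jq_j|}\le\frac C{n|a|}.
\]
The moment bounds for Gaussian quadratic forms and H\"older's inequality now give
\begin{equation}\label{eq:fluct}
\|g_j'Q_{jk}g_k\|_p\le\frac C{\sqrt n|a|},\qquad\|1/q_j-\wh z\|_p\le\frac{C|a|}{\sqrt n}.
\end{equation}
By the Sherman--Morrison formula,
\[
g_j'Qg_j=\frac1{\lambda_j+1/q_j},\qquad g_j'Qg_k=\frac{g_j'Q_{jk}g_k}{q_jq_{k|j}(\lambda_j+1/q_j)(\lambda_k+1/q_{k|j})}\quad(j\ne k).
\]
Put $\epsilon_{jk}=\wh z^{\,-1}\big(\mathbf 1_{\{j=k\}}/(\lambda_j+\wh z)-g_j'Qg_k\big)$. From (a), \eqref{eq:moments} and \eqref{eq:fluct},
\begin{equation}\label{eq:entries}
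\|\epsilon_{jk}\|_p\le\frac{Cn^{-1/2}}{(\lambda_j+|a|)(\lambda_k+|a|)}.
\end{equation}
Taking traces in $(G+na)Q=\I_n$ gives $a-A_n(\wh z)=\wh z^{\,2}n^{-1}\sum_j\lambda_j\epsilon_{jj}$. So (b) follows from \eqref{eq:potter}, \eqref{eq:moments} and \eqref{eq:entries}.

Finally, $\langle e_j,\wh\K(\wh\K+a)^{-1}e_k\rangle=\sqrt{\lambda_j\lambda_k}\,g_j'Qg_k$. The variable in (c) therefore equals $\sum_{j,k}x_jy_k\sqrt{\lambda_j\lambda_k}\,\epsilon_{jk}$, where $x_j,y_k$ are coordinates in the eigenbasis. Changing the sign of any $g_j$ leaves $G$ unchanged. Hence the off-diagonal $\epsilon_{jk}$ belonging to different pairs $\{j,k\}$ are orthogonal in $L^2$. Apply \eqref{eq:entries}, with the triangle and Cauchy--Schwarz inequalities on the diagonal and orthogonality off it.
\end{proof}

\subsection{Estimation for analytic filters}

Let $A(z)=z\big(1-\int_0^\infty(1+zt^b)^{-1}\dd t\big)$. Then
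\begin{equation}\label{eq:imA}
\im A(z)=(1-N(z))\im z ,
\end{equation}
and there is $z_0>0$ with $A(z)>0$ for all real $z\ge z_0$. For small $\varepsilon>0$ we enlarge $D$ to the star-shaped domain
\[
D_\varepsilon=(1+\varepsilon)D\ \cup\ \{|\arg z|>\pi-\varepsilon\}\ \cup\ \{|\arg z|<\varepsilon,\ |z|<z_0\}.
\]

\begin{proposition}\label{prop:analytic}
Fix $\varepsilon$. Let $H$ be holomorphic on $-D_\varepsilon$ and real on $[0,\infty)$, with $H(0)=0$ and $|H|\le\Lambda$. There is an estimator $\wh\theta_H$ such that
\[
\sup_{\calP_s(R)}\E\,\Big|\wh\theta_H-\sum_jH(\lambda_j)\frac{\delta_j^2}{\lambda_j}\Big|\le C\Lambda\,\frac{\log n}{\sqrt n},
\]
where $C$ does not depend on $H$.
\end{proposition}

\begin{proof}
By \eqref{eq:imA} and the choice of $z_0$, $A$ takes no value in $(-\infty,0]$ on the closed set $\C\setminus D_\varepsilon$. On that set $A(z)/z\to1$ at infinity. Also $A_n(z)/z\to A(z)/z$ uniformly there, by dominated convergence and \eqref{eq:potter}. By compactness there is $c_0=c_0(b,\varepsilon)>0$ such that, for large $n$,
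\begin{equation}\label{eq:away}
\dist\big(A_n(z),(-\infty,0]\big)\ge c_0(1+|A_n(z)|),\qquad z\notin D_\varepsilon .
\end{equation}
Fix $0<\eta<\min(\varepsilon,c_0/4,1/2)$. Let $\Gamma$ be the boundary of $\Sigma_\eta$, oriented from the lower half-plane to the upper one. A point $a\in\Gamma$ is within $\eta(1+|a|)$ of $(-\infty,0]$. So \eqref{eq:away} shows that $\wh z(a)\in D_\varepsilon$ whenever $e(a)=A_n(\wh z(a))/a-1$ has modulus at most $\eta$. The function $e$ is holomorphic. The mean value inequality on discs of radius $c|a|$ and Lemma \ref{lem:resolvent}(b) give
\[
\E\sup_\Gamma|e|^2\le C\int_{\Sigma_{\eta/2}}\E|e(a)|^2\,\frac{\dd^2a}{|a|^2}\le\frac Cn .
\]
Hence the observable event $\mathcal G=\{\wh z(\Gamma)\subset D_\varepsilon\}$ has probability at least $1-C/n$. Set $\wh\theta_H=0$ off $\mathcal G$, and on $\mathcal G$ set
\begin{equation}\label{eq:estimator}
\wh\theta_H=-\frac1{2\pi i}\int_\Gamma H(-\wh z(a))\,\big\langle\wh\delta_+,\wh S(a)\wh\delta_-\big\rangle\,\frac{\wh z\,'(a)}{\wh z(a)}\dd a .
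\end{equation}
This is real by conjugation symmetry. The complement of $\mathcal G$ contributes at most $C\Lambda/n$ to the risk.

The curve $\wh z(\Gamma)$ avoids $(-\infty,0]$, and $\wh z(a)/a\to1$ at infinity. On $\mathcal G$ it can thus be closed far to the left, inside the simply connected domain $D_\varepsilon$, so that it winds once around each $-\lambda_j$. Cauchy's formula gives
\[
-\frac1{2\pi i}\int_{\wh z(\Gamma)}\frac{H(-z)}{z(\lambda_j+z)}\dd z=\frac{H(\lambda_j)}{\lambda_j}.
\]
So \eqref{eq:estimator} would be exact if its inner product were replaced by $\langle\delta,(\K+\wh z)^{-1}\delta\rangle$. To bound the difference, let
\[
v(a)=M_{|a|}(\delta,0)^2+\frac1n\sum_j\beta_j(|a|)^2\le C\min(1,\lambda_1/|a|)^{1/(2b)} .
\]
We have $\E M_{|a|}(\wh\delta_\pm,0)^2\le Cv(a)$. By Lemma \ref{lem:resolvent}(c), replacing $\wh S(a)$ by $(\K+\wh z)^{-1}$ costs at most $Cn^{-1/2}v(a)$ in $L^1$. Given $G$, the variable $\langle\wh\delta_+,(\K+\wh z)^{-1}\wh\delta_-\rangle$ has mean $\langle\delta,(\K+\wh z)^{-1}\delta\rangle$ and variance at most $Cv(a)/n$. By Lemma \ref{lem:resolvent}(a), the risk on $\mathcal G$ is at most
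\[
\frac{C\Lambda}{\sqrt n}\int_\Gamma\big(v(a)+\sqrt{v(a)}\big)\frac{|\mathrm da|}{|a|}\le\frac{C\Lambda\log n}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{The upper bounds in Theorem \ref{th:main}}\label{sub:upper}

Define $\Omega_\varepsilon$ and $F_\varepsilon$ from $D_\varepsilon$ as $\Omega$ and $F$ were defined from $D$. The interior of $\bigcap_\varepsilon\Omega_\varepsilon$ is $\Omega$, so the kernel theorem gives $F_\varepsilon'(0)\to\gamma$ as $\varepsilon\downarrow0$. Koebe's theorem, applied to $F_\varepsilon^{-1}$ on unit discs with real centres, gives
\begin{equation}\label{eq:koebe}
1/F_\varepsilon'(u)\le4\dist(u,\partial\Omega_\varepsilon)\le C(1+u),\qquad F_\varepsilon(u)\ge c\log(1+u)\qquad(u\ge0).
\end{equation}
Fix $\varepsilon$, and put $\sigma=(1-\varepsilon)\sigma_n$ and $t=\sigma F_\varepsilon'(0)$.

\begin{proof}[Proof of the upper bound in (a)]
If $s=\tau=0$, the constant estimator $R^2/2$ suffices, so we exclude this case. By \eqref{eq:scale}, $t\sqrt\alpha\to\tau_\varepsilon:=(1-\varepsilon)\tau F_\varepsilon'(0)/\gamma$. Choose $\Psi\in\calB$ and an interval $\mathcal I\ni0$, with centre $y$ and half-length $\calE_s(f,\tau_\varepsilon)+\varepsilon$, that contains all the values of
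\[
E(w)=w^{2s}\big(f(w^2/\tau_\varepsilon^2)-\Psi(w)\big),\qquad w>0 .
\]
Define
\[
H(u^2)=1-\big(1-\Psi(\sigma F_\varepsilon(u))\big)\exp\big(-\varepsilon\sigma F_\varepsilon(u)^2\big),\qquad u\in\Omega_\varepsilon .
\]
The right side is even in $u$, so $H$ is holomorphic on $-D_\varepsilon$. Moreover $H(0)=0$ and $|H|\le Ce^{(1+\varepsilon)\sigma}=Ce^{(1-\varepsilon^2)\sigma_n}$. By \eqref{eq:scale}, the bound in Proposition \ref{prop:analytic} is $o(r_n\sigma_n^{-2s})$.

We turn to the bias. For $u>0$ write $w=\sigma F_\varepsilon(u)$, $g=1-f$, and
\[
\chi(u)=\big(F_\varepsilon'(0)u/F_\varepsilon(u)\big)^{2s}\exp\big(-\varepsilon\sigma F_\varepsilon(u)^2\big).
\]
Then
\begin{equation}\label{eq:bias}
(tu)^{2s}\big(f(u^2/\alpha)-H(u^2)\big)=\chi(u)E(w)+\Big[\chi(u)w^{2s}g(w^2/\tau_\varepsilon^2)-(tu)^{2s}g(u^2/\alpha)\Big].
\end{equation}
By \eqref{eq:koebe}, $0<\chi\le1+o(1)$ uniformly in $u$. Fix a large $M$. On $tu\le M$ we have $\chi\to1$ and $w/(tu)\to1$ uniformly, so the bracket tends to zero uniformly there. On $tu>M$ we have $w\ge M/2$, and both terms of the bracket are $O(M^{2s-2})$. Hence the left side of \eqref{eq:bias} is within $o(1)$ of $\mathcal I$, uniformly in $u>0$.

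Take $u=\sqrt{\lambda_j}$ and sum with the weights $\delta_j^2/(r_n\lambda_j^{1+s})$, whose total is at most $1$. Since $\mathcal I$ is convex and contains $0$,
\[
\Big|\Delta^2_{f,\alpha}-\sum_jH(\lambda_j)\frac{\delta_j^2}{\lambda_j}-y\,r_nt^{-2s}\Big|\le r_nt^{-2s}\big(\calE_s(f,\tau_\varepsilon)+\varepsilon+o(1)\big).
\]
Use the estimator $\wh\theta_H+y\,r_nt^{-2s}$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$, the bound follows from \eqref{eq:scale} and Lemma \ref{lem:E}.
\end{proof}

\begin{proof}[Proof of (b)]
For real $w$ put $v(w)=F_\varepsilon^{-1}(w/\sigma)/\sqrt\alpha$ and $\varphi(w)=f(v(w)^2)$. Since $\sigma\sqrt\alpha\to\infty$, \eqref{eq:koebe} gives $|v'|\le o(1)(1+|v|)$ uniformly. Also, $f(v^2)$ is a uniformly continuous function of $\log(1+|v|)$. Hence $\sup_{|w-w'|\le M}|\varphi(w)-\varphi(w')|\to0$ for each $M$. Convolve $\varphi$ with the Fej\'er kernel with frequencies in $[-1,1]$, and subtract the value at $0$. This yields $\Psi_n\in\calB$ with $|\Psi_n(w)|\le2e^{|\im w|}$ and $\sup_\R|\Psi_n-\varphi|\to0$. For $H(u^2)=\Psi_n(\sigma F_\varepsilon(u))$ the bias of $\wh\theta_H$ is then $o(1)$, and Proposition \ref{prop:analytic} applies with $\Lambda=2n^{(1-\varepsilon)/2}$.
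\end{proof}

\begin{proposition}\label{prop:rootn}
Under \eqref{eq:A}, if $s>1/(2b)$, the minimax risk for $\Delta^2$ is of exact order $n^{-1/2}$.
\end{proposition}

\begin{proof}
For the upper bound we may assume $s\le1$, after changing $R$. As in the proof of Proposition \ref{prop:analytic}, $\langle\wh\delta_+,\wh S(1)\wh\delta_-\rangle$ is within $Cn^{-1/2}$ of $\langle\delta,(\K+\wh z(1))^{-1}\delta\rangle$ in $L^1$. The latter differs from $\Delta^2$ by at most $\wh z(1)^sr_n$, which has expectation $o(n^{-1/2})$. For the lower bound, fix $\K$ and compare $\delta=ce_1$ with $\delta=(c+n^{-1/2})e_1$ in the original scale.
\end{proof}

\section{Indistinguishable pairs of models}\label{sec:lower}

When the eigenbasis is random, the data reduce to a Gram matrix. We show that its law hardly changes if $\langle\delta,(\K+z)^{-1}\delta\rangle$ changes by $o(n^{-1/2})$ on a contour inside $D$. To do so, we represent the derivative of that law by an explicit polynomial in the Gaussian scores.

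\subsection{A norm on multilinear polynomials}

Let $J$ be a finite set, let $g_j$, $j\in J$, be independent $N(0,\I_n)$, and put $W_j=\I_n-g_jg_j'$. For a complex multilinear polynomial $P=\sum_{S\subset J}p_S\prod_{j\in S}X_j$ define
\[
\|P\|_*^2=\sum_{S\subset J}|p_S|^2\,\frac{n(n+2)\cdots(n+2|S|)}{|S|!},\qquad P^\sharp=\sum_{S\subset J}p_SW_S .
\]
Here $W_S$ is the product of the $W_j$, $j\in S$, averaged over all orderings, and $W_\emptyset=\I_n$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_F$ for the Frobenius norm.

\begin{lemma}\label{lem:fock}
\begin{enumerate}
\item[(a)] $\E\|P^\sharp\|_F^2\le\|P\|_*^2$.
\item[(b)] For $u\in\C^J$ put $\Theta(u)=\exp(|u|\sqrt{n+2}+|u|^2)$. Then $\|\prod_j(1+u_jX_j)\|_*\le\sqrt n\,\Theta(u)$. If $|u|=O(\sqrt n)$, then for all $\tilde u\in\C^J$,
\[
\Big\|\sum_j\tilde u_jX_j\prod_{i\ne j}(1+u_iX_i)\Big\|_*\le Cn|\tilde u|\,\Theta(u).
\]
\end{enumerate}
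\end{lemma}

\begin{proof}
(a) The $W_j$ are independent and centred, so different $W_S$ are orthogonal. For $S=\{1,\dots,k\}$, symmetry gives
\[
k!\,\E\|W_S\|_F^2=\sum_\pi\E\tr\big(W_1\cdots W_k\,(W_{\pi(1)}\cdots W_{\pi(k)})'\big),
\]
the sum being over permutations. The entries of $W=W_j$ satisfy
\[
\E\,W(a,a')W(d,d')=\mathbf 1_{\{a=d,\,a'=d'\}}+\mathbf 1_{\{a=d',\,a'=d\}}.
\]
Expand $W_1\cdots W_k$ over paths $(a_0,\dots,a_k)\in\{1,\dots,n\}^{k+1}$. The contribution of a path is the number of ways to order and orient its $k$ labelled edges into a walk from $a_0$ to $a_k$. A loop counts as having two orientations.

Attach an extra half-edge to $a_0$ and another to $a_k$. A vertex $v$ that occurs $m_v$ times in the path then carries $2m_v$ half-edges. Each walk pairs off the half-edges at every vertex, and it is determined by these pairings. So the contribution is at most $\prod_v(2m_v-1)!!=\E\prod_{i=0}^kg(a_i)^2$, where $g\sim N(0,\I_n)$. The sum over paths is $\E|g|^{2k+2}=n(n+2)\cdots(n+2k)$.

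(b) We have $\sum_{|S|=k}\prod_{j\in S}|u_j|^2\le|u|^{2k}/k!$. The squared norm of the product is therefore at most
\[
\E\,|g|^2\sum_k\frac{(|u||g|)^{2k}}{k!^2}\le\E\,|g|^2e^{2|u||g|}=n\,\E\,e^{2|u||\tilde g|}\le n\,\Theta(u)^2 .
\]
Here $\tilde g\sim N(0,\I_{n+2})$, and the last step is Gaussian concentration. The second polynomial is the derivative at $\zeta=0$ of $\prod_j(1+(u_j+\zeta\tilde u_j)X_j)$. Apply Cauchy's estimate on the circle $|\zeta|=1/(\sqrt n|\tilde u|)$, on which $\Theta(u+\zeta\tilde u)\le C\Theta(u)$.
\end{proof}

For $J\subset\mathbb N$, consider the functions on $(0,\infty)$ of the form $\phi(z)=P\big((\beta_j(z))_{j\in J}\big)$ with $P$ multilinear. Let $[\phi]$ be the least value of $\|P\|_*$ among such representations. This is a norm on a finite-dimensional space, and $[1]\le\sqrt n$. The next lemma shows that $z-\zeta$ is almost invertible in this norm when $\zeta\in D$.

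\begin{lemma}\label{lem:kernel}
Fix a compact set $\overline U\subset D$, and let $I\subset\mathbb N$ have $o(n)$ elements. There exist $J\subset\{3,\dots,n^2\}\setminus I$ and functions $\rho(z,\zeta)$ and $\Pi(z,\zeta)$, smooth in $\zeta$, such that $(z-\zeta)\rho=1-\Pi$ and, for $\zeta\in\overline U$,
\[
[\rho(\cdot,\zeta)]\le C\sqrt n,\qquad[\Pi(\cdot,\zeta)]+[\bar\partial_\zeta\rho(\cdot,\zeta)]\le Ce^{-cn}.
\]
\end{lemma}

\begin{proof}
As $\eta\downarrow0$, the continuous functions $\int_\eta^{1/\eta}(|1+\zeta t^b|^2+\eta)^{-1}\dd t$ increase to $N(\zeta)>1$. By compactness we can fix $\eta$ so that this integral exceeds $1+2\eta$ on $\overline U$. Let $J$ consist of the integers in $[\eta n,n/\eta]$ that are not in $I$. On $J$ we have $c\le\lambda_j\le C$. Put
\[
v_j(\zeta)=\frac1{|1+\zeta/\lambda_j|^2+\eta},\qquad V(\zeta)=\sum_{j\in J}v_j(\zeta).
\]
Convergence of Riemann sums gives $(1+\eta)(n+2)\le V\le Cn$ on $\overline U$. For $t\ge0$ let $u_j=tv_j(1+\zeta/\lambda_j)$ and $\pi_j=tv_j/(1+tv_j)$, and define
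\begin{equation}\label{eq:Pi}
\Pi_t(z,\zeta)=\prod_{j\in J}\Big(1-\pi_j\frac{z-\zeta}{\lambda_j+z}\Big)=\prod_{j\in J}\frac{1+u_j\beta_j(z)}{1+tv_j},\qquad\rho_t=\frac{1-\Pi_t}{z-\zeta}.
\end{equation}
We have $|u|^2\le t^2V$ and $\sum_j\log(1+tv_j)\ge tV-t^2V/(2\eta)$. Hence there is a fixed $t_0>0$ such that, for $0\le t\le t_0$,
\begin{equation}\label{eq:decay}
\frac{\Theta(u)}{\prod_j(1+tv_j)}\le\exp\Big\{-tV\Big(1-\frac1{\sqrt{1+\eta}}-t-\frac t{2\eta}\Big)\Big\}\le e^{-ctn}.
\end{equation}
By Lemma \ref{lem:fock}(b), $[\Pi_t]\le\sqrt n\,e^{-ctn}$.

The first product in \eqref{eq:Pi} shows that, for fixed $z$, $\rho_t$ is a polynomial in $\zeta$ and the $\pi_j$. It depends on $t$ and $\bar\zeta$ only through the $\pi_j$. So, if $\partial$ stands for either $\partial_t$ or $\bar\partial_\zeta$,
\[
\partial\rho_t=\sum_{j\in J}\frac{\partial\pi_j}{\lambda_j}\,\beta_j(z)\prod_{i\ne j}\frac{1+u_i\beta_i(z)}{1+tv_i}.
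\]
The numbers $\tilde u_j=(1+tv_j)(\partial\pi_j)/\lambda_j$ are bounded, so $|\tilde u|\le C\sqrt n$. Lemma \ref{lem:fock}(b) and \eqref{eq:decay} give $[\partial\rho_t]\le Cn^{3/2}e^{-ctn}$. Since $\rho_0=0$, integration in $t$ gives $[\rho_{t_0}]\le C\sqrt n$. Take $\rho=\rho_{t_0}$ and $\Pi=\Pi_{t_0}$.
\end{proof}

\subsection{A total variation bound}

For $x\in\R^{n^2}$ and independent $g_j\sim N(0,\I_n)$, let $\mathbb P_x$ be the law of
\[
(G,y)=\Big(\sum_{j\le n^2}\lambda_jg_jg_j',\ \sum_{j\le n^2}\sqrt{\lambda_j}\,x_jg_j\Big).
\]

\begin{proposition}\label{prop:tv}
Fix $\mu>0$ and a bounded domain $U$ with smooth boundary and closure in $D$. Let $I\subset\{3,\dots,n^2\}$ have $o(n)$ elements, with $-\lambda_l\in U$ for $l\in I$. Let $(d_l)_{l\in I}$ be non-zero real numbers with $\sum_ld_l=0$ and $\sum_l|d_l|/\lambda_l=O(1)$. For $0\le\omega\le1$ define $x(\omega)\in[0,\infty)^{n^2}$ by
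\[
x_1^2=\mu\lambda_1,\qquad x_2^2=\mu\lambda_2,\qquad x_l^2=\omega d_l^++(1-\omega)d_l^-\quad(l\in I),
\]
all other coordinates being zero. Then, with $\psi(z)=\sum_ld_l/(z+\lambda_l)$,
\[
\|\mathbb P_{x(1)}-\mathbb P_{x(0)}\|_{TV}\le C\sqrt n\,\max_{\partial U}|\psi|+Ce^{-cn}.
\]
\end{proposition}

\begin{proof}
The first step is an algebraic decomposition of $\psi$. Take $J,\rho,\Pi$ from Lemma \ref{lem:kernel}, and put $m=\max_{\partial U}|\psi|$. Note that $\lambda_2\to\infty$, whereas $\lambda_l\le C$ on $I$ and $\sum_l|d_l|\le C$. Since $\sum_ld_l=0$, we have $\psi(z)=O(z^{-2})$ at infinity. Hence
\[
(1+z/\lambda_1)(1+z/\lambda_2)\psi(z)=c_\infty+\tilde\psi(z),\qquad\tilde\psi(z)=\sum_{l\in I}\frac{\tilde d_l}{z+\lambda_l},
\]
where $\tilde d_l=d_l(1-\lambda_l/\lambda_1)(1-\lambda_l/\lambda_2)$ and $c_\infty=(2\pi i\lambda_1\lambda_2)^{-1}\oint_{\partial U}\zeta\psi(\zeta)\dd\zeta$. Thus $|c_\infty|\le Cm$ and $\max_{\partial U}|\tilde\psi|\le Cm$.

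Write $\Pi_l=\Pi(\cdot,-\lambda_l)$, so that $1/(z+\lambda_l)=\rho(z,-\lambda_l)+\Pi_l(z)/(z+\lambda_l)$. Apply the Cauchy--Pompeiu formula to $\rho(z,\cdot)$ at each $-\lambda_l$. This gives
\begin{equation}\label{eq:decomp0}
(1+z/\lambda_1)(1+z/\lambda_2)\psi(z)=\phi_0(z)+\sum_{l\in I}\frac{\tilde d_l\,\Pi_l(z)}{z+\lambda_l},
\end{equation}
where
\[
\phi_0(z)=c_\infty+\frac1{2\pi i}\oint_{\partial U}\tilde\psi(\zeta)\rho(z,\zeta)\dd\zeta-\frac1\pi\int_U\tilde\psi(\zeta)\,\bar\partial_\zeta\rho(z,\zeta)\dd^2\zeta .
\]
As $\int_U|\tilde\psi|\le C\sum_l|d_l|\le C$, Lemma \ref{lem:kernel} yields $[\phi_0]\le C\sqrt n\,m+Ce^{-cn}$.

Let $h_j(z)=z/(z+\lambda_j)=1-\beta_j(z)$. Multiply \eqref{eq:decomp0} by $\lambda_1\lambda_2h_1h_2$, and use $h_2/(z+\lambda_l)=(h_l-h_2)/(\lambda_2-\lambda_l)$. We obtain
\begin{equation}\label{eq:decomp}
z^2\psi(z)=\sum_{l\in I\cup\{2\}}\lambda_1\lambda_l\,h_1(z)\phi_l(z)h_l(z),
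\end{equation}
with $\phi_l=(1-\lambda_l/\lambda_1)d_l\Pi_l/\lambda_l$ for $l\in I$ and $\phi_2=\phi_0-\sum_{l\in I}\lambda_l\phi_l/\lambda_2$. Choose multilinear polynomials $P_l$ representing the $\phi_l$, with
\begin{equation}\label{eq:norms}
\|P_2\|_*\le C\sqrt n\,m+Ce^{-cn},\qquad\|P_l\|_*\le Ce^{-cn}|d_l|/\lambda_l\quad(l\in I).
\end{equation}

The second step turns \eqref{eq:decomp} into an identity between measures. For a positive definite $n\times n$ matrix $Z$ and $\xi\in\R^n$, let
\[
\mathsf e=\exp\big(-\tfrac12\tr(Z^{-1}G)+i\xi'y\big),
\]
where $y$ is built from $x=x(\omega)$. Gaussian integration gives
\[
\E\,\mathsf e=\prod_j\det h_j(Z)^{1/2}\,\exp\Big(-\frac12\sum_j\lambda_jx_j^2\,\xi'h_j(Z)\xi\Big).
\]
Since $\sum_l\lambda_ld_lh_l(z)=-z^2\psi(z)$, it follows that
\begin{equation}\label{eq:deriv}
\partial_\omega\E\,\mathsf e=\tfrac12\,\xi'Z^2\psi(Z)\xi\ \E\,\mathsf e .
\end{equation}
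The complex weight $\mathsf e/\E\,\mathsf e$ factorizes over $j$. Under it, $g_j$ has mean $i\sqrt{\lambda_j}\,x_jh_j(Z)\xi$. For $j\in J$ we have $x_j=0$, so $W_j$ has mean $\I_n-h_j(Z)=\beta_j(Z)$. These matrices commute, the $P_l$ are multilinear, and the indices $1$ and $l$ are distinct and lie outside $J$. Therefore
\[
\E\big[g_1'P_l^\sharp g_l\ \mathsf e\big]=-\sqrt{\lambda_1\lambda_l}\,x_1x_l\ \xi'h_1(Z)\phi_l(Z)h_l(Z)\xi\ \E\,\mathsf e .
\]
Together with \eqref{eq:decomp} and \eqref{eq:deriv}, this shows that for $0<\omega<1$,
\[
\partial_\omega\E\,\mathsf e=\E[\Xi_\omega\mathsf e],\qquad\Xi_\omega=-\frac12\sum_{l\in I\cup\{2\}}\frac{\sqrt{\lambda_1\lambda_l}}{x_1x_l}\,g_1'P_l^\sharp g_l .
\]
The variable $\Xi_\omega$ does not depend on $(Z,\xi)$.

By independence and Lemma \ref{lem:fock}(a), $\E|g_1'P_l^\sharp g_l|\le\|P_l\|_*$. Moreover $x_l^2\ge\min(\omega,1-\omega)|d_l|$ on $I$, and $\sum_l(|d_l|/\lambda_l)^{1/2}\le C\sqrt n$. So \eqref{eq:norms} gives
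\[
\int_0^1\E|\Xi_\omega|\dd\omega\le C\sqrt n\,m+Ce^{-cn}.
\]
This bounds the total variation of the complex measure $S\mapsto\int_0^1\E[\Xi_\omega\mathbf 1_S(G,y)]\dd\omega$. That measure has the same Laplace--Fourier transform as $\mathbb P_{x(1)}-\mathbb P_{x(0)}$, so the two are equal.
\end{proof}

\subsection{The lower bound in Theorem \ref{th:main}}\label{sub:lower}

\begin{proof}
Fix $\varepsilon\in(0,1/3)$. The closed elliptical region with foci $\pm B$ and semi-minor axis $1-\varepsilon$ lies in the strip $\{|\im w|<1\}$. Its Bernstein parameter $\varrho$ satisfies $\log\varrho=\operatorname{arsinh}((1-\varepsilon)/B)$. Fix $B$ so large that $B\log\varrho\ge1-2\varepsilon$. The image of this region under $w\mapsto-F^{-1}(w)^2$ is a compact subset of $D$. Fix a domain $U$ as in Proposition \ref{prop:tv} that contains it. Put
\[
k=\Big\lceil\frac{B\sigma_n}{1-3\varepsilon}\Big\rceil,\qquad t=\frac{\gamma k}B,\qquad w_j=F(\sqrt{\lambda_j}),\qquad S=\{j:3\le j\le n^2,\ w_j\le B\}.
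\]
Then $t\sqrt\alpha\to\tau':=\tau/(1-3\varepsilon)$. The indices in $S$ are at least $cn$, and $w_{n^2}=n^{-b/2+o(1)}$. So, by \eqref{eq:A}, every point of $[0,B]$ is within $o(k^{-2})$ of some $w_j$ with $j\in S$.

We first study a discrete version of \eqref{eq:E}. Let
\[
E_k=\min_{p,\,y}\ \max\Big\{|y|,\ \max_{j\in S}\big|\lambda_j^s\big(f(\lambda_j/\alpha)-\lambda_jp(w_j)\big)-y\big|\Big\},
\]
over $y\in\R$ and real even polynomials $p$ of degree at most $k$. We claim that
\begin{equation}\label{eq:limit}
\liminf_{n\to\infty}t^{2s}E_k\ge\calE_s(f,\tau').
\end{equation}
Take minimizers $p,y$, and pass to a subsequence along which $t^{2s}E_k\to E<\infty$ and $t^{2s}y\to y_\infty$. Since $\lambda_j\asymp w_j^2$ on $S$, the polynomial $P(w)=w^2p(w)$ is bounded by a constant at the nodes $w_j\in[1/k,B]$. By Markov's inequality and the density of the nodes, it is bounded on $[1/k,B]$. Chebyshev's growth bound in the variable $w^2$ then bounds it on $[-B,B]$. By Bernstein's growth bound,
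\[
|P(Bw/k)|\le C\,\big|w/k+\sqrt{w^2/k^2-1}\big|^{k+2}\longrightarrow Ce^{|\im w|}
\]
locally uniformly on $\C$, with the branch of modulus at least $1$. Along a further subsequence, $\gamma^{-2}P(Bw/k)$ thus converges locally uniformly to some $\Psi\in\calB$. Given $w>0$, choose nodes with $kw_j/B\to w$. Then $t\sqrt{\lambda_j}\to w$ and $\lambda_jp(w_j)\to\Psi(w)$. Hence $|w^{2s}(f(w^2/\tau'^2)-\Psi(w))-y_\infty|\le E$. Since also $|y_\infty|\le E$, this proves \eqref{eq:limit}.

Next we construct the two hypotheses. The number $E_k$ is a distance, in the supremum norm of $\R^{S\cup\{0\}}$, to a subspace of dimension at most $k+2$ that contains the constants. The coordinate $0$ accounts for the term $|y|$. An extreme solution of the dual linear program is a vector $\nu$ with at most $k+3$ non-zero entries, with $\sum\nu_j=0$ and $\sum|\nu_j|\le2$, such that
\[
\sum_{j\in S}\nu_j\lambda_j^sf(\lambda_j/\alpha)=2E_k,\qquad\sum_{j\in S}\nu_j\lambda_j^{1+s}p(w_j)=0
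\]
for all even $p$ of degree at most $k$. Its positive and negative parts each have mass at most $1$. Put
\[
I=\{l\in S:\nu_l\ne0\},\qquad d_l=(1-\varepsilon)r_n\nu_l\lambda_l^{1+s},\qquad\mu=\varepsilon r_n\lambda_2^s/2 .
\]
The number $\mu$ does not depend on $n$. Taking $p=1$ gives $\sum_ld_l=0$, and $\sum_l|d_l|/\lambda_l\le Cr_n\le C$. So Proposition \ref{prop:tv} applies. The vectors $x(0)$ and $x(1)$ have the same Euclidean norm, and both satisfy $\sum_jx_j^2/\lambda_j^{1+s}\le r_n$. The corresponding values of $\Delta^2_{f,\alpha}$ differ by $2(1-\varepsilon)r_nE_k$.

For $z\in\partial U$, the even function $w\mapsto1/(z+F^{-1}(w)^2)$ is holomorphic and uniformly bounded on the elliptical region. By Bernstein's approximation theorem it is within $C\varrho^{-k}$ of an even polynomial of degree at most $k$ on $[-B,B]$. The $d_l$ annihilate these polynomials at the nodes. Hence, by \eqref{eq:scale},
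\[
\sqrt n\max_{\partial U}|\psi|\le C\sqrt n\,r_n\varrho^{-k}\le C\exp\Big\{\Big(1+o(1)-\frac{1-2\varepsilon}{1-3\varepsilon}\Big)\sigma_n\Big\}\to0,
\]
and so $\|\mathbb P_{x(1)}-\mathbb P_{x(0)}\|_{TV}\to0$.

Finally we return to the curves. Fix an orthonormal basis, and obtain $(e_j)$ from it by applying a Haar orthogonal matrix to its first $n^2$ elements. Take $m_0=0$ and $m_1=\delta=\sum_jx_je_j$, where $x$ is $x(0)$ or $x(1)$. This defines two priors on $\calP_s(R)$, and $\Delta^2_{f,\alpha}$ is constant under each.

Reveal $\delta$ to the statistician. The data are then equivalent to $\delta$ together with the $n$ centred curves. Their coordinates beyond $n^2$ are independent of the rest, with a law that does not depend on $x$. The first $n^2$ coordinates form an $n^2\times(n+1)$ matrix whose law is invariant under orthogonal maps on the left. Given its Gram matrix $(|x|^2,y,G)$, its law does not depend on $x$ either. The two mixtures are therefore at total variation distance $o(1)$. Le Cam's two-point inequality and \eqref{eq:limit} give
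\[
\calR_n(f,\alpha_n)\ge(1-o(1))(1-\varepsilon)r_nE_k\ge(1-\varepsilon)\,r_nt^{-2s}\big(\calE_s(f,\tau')-o(1)\big).
\]
Here $t\sim\gamma\sigma_n/(1-3\varepsilon)$. Let $\varepsilon\downarrow0$, and use \eqref{eq:scale} and Lemma \ref{lem:E}.
\end{proof}

\section{Statistical consequences}\label{sec:appl}

We return to the original scale and assume \eqref{eq:A} throughout.

\subsection{The choice of the smoothing parameter}

\begin{corollary}
Let $s=0$, so that $T_n=\frac12\gamma_b\lambda_n^{-1/2}\log n$.
\begin{enumerate}
\item[(a)] $M_{\alpha_n}(m_1,m_0)^2$ has a uniformly consistent estimator on $\calP_0(R)$ if and only if $\alpha_n\log^2n/\lambda_n\to\infty$.
\item[(b)] For $f(t)=t/(1+t)$, $\ \sup_{\alpha\ge0}\big|\calR_n(f,\alpha)-\frac12R^2e^{-T_n\sqrt\alpha}\big|\to0$.
\item[(c)] For $f(t)=1-4t^{-1}\sin^2(\sqrt t/2)$, $\ \calR_n(f,\alpha_n)\to0$ if and only if $\liminf_nT_n\sqrt{\alpha_n}\ge1$.
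\end{enumerate}
\end{corollary}

\begin{proof}
Passing to subsequences, we may assume $T_n\sqrt{\alpha_n}\to\tau\in[0,\infty]$. The cases $\tau=0$ and $\tau=\infty$ follow from Theorem \ref{th:main} and $\kappa_0=1/2$. Let $0<\tau<\infty$. In (a), $f(w^2/\tau^2)=w^4/(w^2+\tau^2)^2$ has poles, so the limiting risk is positive by Lemma \ref{lem:E}. In (c), $f(w^2/\tau^2)$ belongs to $\calB$ exactly when $\tau\ge1$. In (b), $\calE_0(f,\tau)$ is the error of best uniform approximation of $1/(1+w^2)$ on $\R$ by entire functions of exponential type at most $\tau$. By a classical result of Bernstein (see Achieser, 1956), this error is $e^{-\tau}/2$.
\end{proof}

Part (b) contains \eqref{eq:BM2}. To interpret (a), note that $M_\alpha$ gives substantial weight to the terms of \eqref{eq:Delta} with $\lambda_j\gtrsim\alpha$. If $\lambda_j\sim Lj^{-b}$, it is estimable exactly when there are $o(n(\log n)^{2/b})$ such terms. This number can exceed the rank of the sample covariance by an unbounded factor.

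\subsection{Confidence intervals and the Bayes error}

\begin{corollary}
Let $0<s<1/(2b)$.
\begin{enumerate}
\item[(a)] For every confidence level in $(1/2,1)$, the smallest half-length of a fixed-length confidence interval for $\Delta^2$, valid over $\calP_s(R)$, is $(1+o(1))\kappa_sR^2T_n^{-2s}$.
\item[(b)] For every sufficiently small $\Delta_0>0$, the minimax risk for the Bayes error $\Phi(-\Delta/2)$ over $\calP_s(R)\cap\{\Delta\ge\Delta_0\}$ is of exact order $(\lambda_n/\log^2n)^s$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In Subsection \ref{sub:upper} the stochastic error is negligible compared with the bound on the bias. So any fixed multiple greater than $1$ of the stated half-length gives coverage tending to $1$. For a multiple less than $1$ and small $\varepsilon$, an interval cannot contain both values of $\Delta^2$ constructed in Subsection \ref{sub:lower}. Its coverage under one of the two priors is then at most $1/2+o(1)$.

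(b) The map $\Delta^2\mapsto\Phi(-\Delta/2)$ is bi-Lipschitz on $[\Delta_0^2,R^2\lambda_1^s]$. For the upper bound, project the estimator of $\Delta^2$ onto this interval. For the lower bound, use the priors of Subsection \ref{sub:lower} with $\varepsilon=1/4$. They satisfy $\Delta^2\ge2\mu=R^2\lambda_2^s/4$.
\end{proof}

These results are asymptotic, and we make no claim about the performance of \eqref{eq:estimator} in small samples. The boundary case $s=1/(2b)$, exponentially decaying spectra and unequal covariance operators are not treated here.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Achieser, N. I. (1956). \emph{Theory of Approximation}. Ungar.
\item Arveson, W. (1998). Subalgebras of $C^*$-algebras III: multivariable operator theory. \emph{Acta Math.} 181, 159--228.
\item Berrendero, J. R., Bueno-Larraz, B. and Cuevas, A. (2018). On Mahalanobis distance in functional settings. arXiv:1803.06550.
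\item Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.} 113, 1210--1218.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Bronski, J. C. (2003). Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. \emph{J. Theoret. Probab.} 16, 87--100.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52.
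\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74, 267--286.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\item Fan, J. (1991). On the estimation of quadratic functionals. \emph{Ann. Statist.} 19, 1273--1294.
\item Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.
\item Galeano, P., Joseph, E. and Lillo, R. E. (2015). The Mahalanobis distance for functional data with applications to classification. \emph{Technometrics} 57, 281--291.
\item Ghiglietti, A., Ieva, F. and Paganoni, A. M. (2017). Statistical inference for stochastic processes: two-sample hypothesis tests. \emph{J. Statist. Plann. Inference} 180, 49--68.
\item Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.
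\item Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{Proc. FOCS 2017}.
\item \emph{How much is left to learn? Predicting model accuracy beyond the learning curve}. Preprint, arXiv:2612.50236.
\item Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 257--352.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 5113--5129.
\item Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
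\item Pommerenke, Ch. (1992). \emph{Boundary Behaviour of Conformal Maps}. Springer.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.
\item Zozoulenko, N., Cass, T. and Gonon, L. (2024). Infinite-dimensional Mahalanobis distance with applications to kernelized novelty detection. arXiv:2407.11873.
\end{list}

\end{document}
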